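\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{\Large Sharp Thresholds for Exact Community Recovery by Walktrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walktrap clusters a graph by applying Ward's rule to diffusion distances, merging only adjacent clusters. It has been widely used for two decades, with its walk length chosen heuristically. We determine when it exactly recovers the two communities of the stochastic block model with edge probabilities $a\log n/n$ and $b\log n/n$. The walk length has a sharp threshold at $\log n/\log\log n$, below which the algorithm fails however strong the communities are. Above it, the algorithm succeeds if an explicit quantity $\Lambda(a,b)$ exceeds one and fails if it is less than one. When $b/a$ is small this is the information-theoretic threshold $\sqrt a-\sqrt b=\sqrt2$. As $b/a\to1$ it tends to the strictly larger threshold $\sqrt a-\sqrt b=1+1/\sqrt2$.
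\end{abstract}

\section{Introduction}

Random walks are a standard way to find communities in a network. One of the most widely used methods of this kind is \emph{Walktrap}, due to Pons and Latapy \cite{PL}. It represents each vertex by the law of a $t$-step walk started there. It then builds a hierarchy by greedily merging adjacent clusters with Ward's criterion \cite{Ward}, and returns the level of largest modularity \cite{NG}.

We ask when this procedure finds the true communities, and how long the walks must be. Pons and Latapy support the method with a spectral interpretation and with experiments, and they leave the choice of $t$ to heuristics. To our knowledge, neither question has been answered in any stochastic block model.

We work in the usual benchmark for exact recovery. There are two communities of size $n/2$. Edges appear independently, with probability $a\log n/n$ inside a community and $b\log n/n$ across. Recovering the partition with high probability is possible if $\sqrt a-\sqrt b>\sqrt2$ and impossible if $\sqrt a-\sqrt b<\sqrt2$ \cite{ABH,MNS}. In this regime, polynomially many vertices are displaced from the center of their community by a constant fraction of the distance between the centers. A greedy method never undoes a merge, so a single mistake at one of these vertices rules out exact recovery.

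We control these vertices through a \emph{Displacement Budget Condition} (DBC). Each displacement has a large-deviation cost, and the total cost of a small connected set is at most one. Walktrap errs when this budget can pay for a wrong merge. We show that a cheapest wrong merge is caused either by one vertex that reaches the midpoint of the two centers, or by two adjacent vertices from opposite communities that move toward each other. The first obstruction affects every algorithm. The second comes from greedy merging.

Several lines of work are close to ours. The distance used by Walktrap is the diffusion distance of \cite{CL}. Maggioni and Murphy \cite{MM} bound it within and between clusters over a window of times. Gro{\ss}wendt, R\"oglin and Schmidt \cite{GRS} analyze Ward's method on well-separated data, without the adjacency constraint. Block-model guarantees are known for Louvain \cite{CKMS}, and for DeepWalk and node2vec followed by $K$-means \cite{ZT}. Thresholding an eigenvector attains the information-theoretic limit, both for the adjacency matrix \cite{AFWZ} and for graph Laplacians \cite{DLS}. Our entrywise eigenvector estimate is a version of the one in \cite{DLS}. We prove it by the leave-one-out method of these two papers, because Walktrap adds loops to the graph.

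We obtain three results. The first is a deterministic theorem that decides, under DBC, whether Ward merging reaches the planted partition (Theorem~\ref{thm:ward}). The second is the sharp threshold $\Lambda(a,b)=1$ for the whole algorithm, including its choice of level, for every $t\ge(1+\eps)\log n/\log\log n$ (Theorem~\ref{thm:long}). In particular, $\sqrt a-\sqrt b>1+1/\sqrt2$ always suffices, and this constant is best possible. The third is that Walktrap fails for every $t\le(1-\eps)\log n/\log\log n$ (Theorem~\ref{thm:short}). This includes the constant walk lengths used in practice.

Section~\ref{sec:prelims} defines the model, the algorithm and the threshold. Section~\ref{sec:dbc} states DBC, and Section~\ref{sec:ward} analyzes Ward merging under it. Section~\ref{sec:long} treats long walks and Section~\ref{sec:short} treats short walks. We close with some remaining questions.

\section{Preliminaries and notation}\label{sec:prelims}

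Fix $a>b>0$. Since exact recovery is otherwise impossible, we assume throughout that $\sqrt a-\sqrt b\ge\sqrt2$. The vertex set $V$ is split into communities $V_+$ and $V_-$ of size $n/2$, with labels $z_x=\pm1$. Put
\[
L=\log n,\quad p=\frac{aL}{n},\quad q=\frac{bL}{n},\quad \kappa=\frac{a+b}2,\quad d=\kappa L,\quad \lambda=\frac{a-b}{a+b},\quad t_*=\frac{L}{\log L}.
\]
The graph $G$ has independent edges, with probability $p$ inside a community and $q$ across. Our assumption gives $a>2$ and $\kappa>1$. The letters $c,C$ denote positive constants that do not depend on $n$ or $t$ and may change between lines. Note that $C^{t_*}=n^{o(1)}$ and $d^{t_*}=n^{1+o(1)}$. We write whp for ``with probability tending to one''.

\subsection{Diffusion distance and Walktrap}

Let $A$ be the adjacency matrix. As in \cite{PL}, we add a loop at every vertex and set
\[
W=A+\mathrm{Id},\qquad d_x=\sum_yW_{xy},\qquad D=\mathrm{diag}(d_x),\qquad P=D^{-1}W.
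\]
For an integer $t\ge1$ let $\varphi(x)=\big(P^t(x,w)/\sqrt{d_w}\big)_{w\in V}$. By reversibility,
\begin{equation}\label{eq:gram}
\langle\varphi(x),\varphi(y)\rangle=P^{2t}(x,y)/d_y .
\end{equation}

\begin{definition}[Walktrap \cite{PL}]
For $S\subseteq V$ let $\varphi(S)$ be the average of $\varphi$ over $S$. The cost of merging disjoint sets $S$ and $T$ is
\[
\Delta(S,T)=\frac{|S||T|}{|S|+|T|}\,\|\varphi(S)-\varphi(T)\|^2 .
\]
Start from singletons. Among the pairs of clusters joined by an edge of $G$, repeatedly merge one of least cost, breaking ties arbitrarily. The partitions obtained are the \emph{levels} of the hierarchy. The output is a level that maximizes the modularity
\[
\sum_S\left(\frac{A(S,S)}{\vol(V)}-\frac{\vol(S)^2}{\vol(V)^2}\right),
\qquad A(S,T)=\one_S^\top A\one_T,\quad \vol(S)=A(S,V).
\]
\end{definition}

Every cluster is connected in $G$. We call a set \emph{pure} if it lies in one community. The hierarchy does not change if $\varphi$ is rescaled or composed with an isometry.

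\subsection{Displacements and the threshold}

Let $\pi_x$ be the fraction of the closed neighborhood of $x$ that lies in the community of $x$. Its typical value is $\pi_0=(1+\lambda)/2$. The \emph{displacement} of $x$ is
\begin{equation}\label{eq:disp}
e_x=\frac{2(\pi_0-\pi_x)}{\lambda},\qquad\text{so that}\qquad \frac{(Pz)_x}{\lambda}=z_x(1-e_x),\qquad |e_x|\le\frac2\lambda .
\end{equation}
Thus $e_x=0$ for a typical neighborhood and $e_x=1$ for an evenly split one. We write $e_S$ for the average displacement over $S$. Let $\KL(\pi)$ be the Kullback--Leibler divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}(\pi_0)$.

\begin{definition}[Rate function and threshold]
Set $I(u)=\kappa\big(1-\exp(-\KL(\pi_0-\lambda u/2))\big)$ for $0\le u\le1$, and $I(u)=I(1)$ for $u>1$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=\min\Big\{I(u)+I(v)\ \Big|\ u,v\ge0,\ \ u+v+\sqrt2\min(u,v)\ge2\Big\}.
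\end{equation}
\end{definition}

The function $I$ is continuous, it is strictly increasing on $[0,1]$, and $I(1)=(\sqrt a-\sqrt b)^2/2\ge1$. The pair $(2,0)$ is feasible in \eqref{eq:Lambda}. Taking $v\le u$ and making the constraint tight gives the one-variable formula
\begin{equation}\label{eq:Lambda2}
\Lambda=\min\Big\{I(1),\ \min_{2-\sqrt2\le u\le1}\big[I(u)+I\big((\sqrt2-1)(2-u)\big)\big]\Big\}.
\end{equation}

The next lemma will let us compare a displaced cluster with a single displaced vertex.

\begin{lemma}[Properties of the rate]\label{lem:rate}
The ratio $I(u)/u^2$ is nonincreasing on $(0,\infty)$, and every nonempty $S\subseteq V$ satisfies
\begin{equation}\label{eq:subadd}
\sum_{x\in S}I(|e_x|)\ge I\big(\sqrt{|S|}\,|e_S|\big).
\end{equation}
Moreover, $\kappa\big(1-\exp(-\KL(\pi))\big)\ge I(2|\pi_0-\pi|/\lambda)$ for all $\pi\in[0,1]$.
\end{lemma}

\begin{proof}
Taylor's formula gives
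\[
\KL(\pi_0-s)=s^2\int_0^1\frac{1-r}{(\pi_0-rs)(1-\pi_0+rs)}\,dr .
\]
For $0\le s\le\lambda/2$ we have $\pi_0-rs\ge1/2$, so the integral is nonincreasing in $s$. The function $(1-\exp(-y))/y$ is also nonincreasing. This proves the first claim on $(0,1]$, and it is clear on $[1,\infty)$. Put $u^2=\sum_{x\in S}e_x^2$. If $u>0$, it follows that $I(|e_x|)\ge e_x^2I(u)/u^2$. Summing over $S$ and using $u\ge\sqrt{|S|}\,|e_S|$ gives \eqref{eq:subadd}.

Since $\pi_0>1/2$, the integral formula also gives $\KL(\pi_0+s)\ge\KL(\pi_0-s)$ for $0\le s\le1-\pi_0$. The last claim follows from this and the monotonicity of $\KL$ on each side of $\pi_0$.
\end{proof}

\subsection{Standard facts about the graph}

Let $\overline W=(d/n)(\one\one^\top+\lambda zz^\top)$. The following hold whp.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,align=left]
\item The graphs $G[V_+]$ and $G[V_-]$ are connected and have minimum degree at least $cd$. Also $d_x\le Cd$ for all $x$.
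\item $\|W-\overline W\|_{\mathrm{op}}\le C\sqrt d$.
\item $\max_x d_x^{-1}\sum_{y\sim x}d/d_y\le1+o(1)$.
\end{enumerate}
Fact (F1) follows from $a>2$, Chernoff's bound and the connectivity threshold for Erd\H{o}s--R\'enyi graphs. For (F2) we use \cite[Theorem 5.2]{LR}. It states that if edges are independent with probabilities at most $p$ and $np\ge c\log n$, then $\|A-\E A\|_{\mathrm{op}}\le C\sqrt{np}$ whp. For (F3), fix $\eta>0$. The expected number of stars with $k$ leaves, all of degree below $(1-\eta)d$ in $G$, is at most $n(np)^kn^{-c(\eta)k}$. This tends to zero for a large fixed $k$. So each vertex has fewer than $k$ such neighbors, and by (F1) they contribute $O(1/d)$.

\section{Displacement interface}\label{sec:dbc}

We isolate what the merging process needs from the graph and the embedding. The definition concerns a deterministic sequence of labeled graphs with $n\to\infty$.

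\begin{definition}[Displacement Budget Condition]
A sequence of labeled graphs with Euclidean embeddings $\Phi$ satisfies DBC if the following hold.
\begin{enumerate}[label=(DBC\arabic*),leftmargin=*,align=left]
\item There is a unit vector $\xi$ such that $\max_x\|\Phi(x)-z_x(1-e_x)\xi\|\to0$.
\item For each fixed $k$, uniformly over connected sets $S$ with $|S|\le k$,
\[
\sum_{x\in S}I(|e_x|)\le1+o(1).
\]
\item Both communities induce connected graphs whose minimum degrees tend to infinity.
\end{enumerate}
\end{definition}

Condition (DBC1) places the vertices near a line, with community centers at $\pm\xi$. Condition (DBC2) allows large displacements but prevents many of them from occurring close together in the graph.

\section{Ward merging}\label{sec:ward}

In this section we assume DBC and compute all costs from $\Phi$. The plan is to compare the first merge between communities with the merges within communities that are available at that time.

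\subsection{Large and small clusters}

A large connected set cannot afford a large average displacement. A small cluster has many neighbors, and their clusters cannot all be displaced.

\begin{lemma}[Centered clusters and cheap merges]\label{lem:cheap}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\eta>0$ there is $M$ such that, for large $n$, every connected set $S$ with $|S|\ge M$ has $|e_S|\le\eta$.
\item Fix $k$. In any partition of $V$ into pure connected clusters, each cluster $S$ with $|S|\le k$ is adjacent to a cluster $T$ with
\[
\sqrt{\Delta(S,T)}\le\sqrt{|S|}\,|e_S|+o(1).
\]
The error term is uniform over the partition and over $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rate} and \eqref{eq:disp} give $I(|e_x|)\ge ce_x^2$. By (DBC2) there is a constant $B$ with the following property. For each fixed $M$ and all large $n$, every connected set of at most $M$ vertices has $\sum e_x^2\le B$. The constant $B$ does not depend on $M$.

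For (i), take a tour of a spanning tree of $S$. It is a sequence of fewer than $2|S|$ vertices. Cut it into at most $3|S|/M$ pieces of at most $M$ vertices. Each piece is connected, so $e_S^2\le|S|^{-1}\sum_{x\in S}e_x^2\le3B/M$. Choose $M\ge3B/\eta^2$.

For (ii), fix $\eta$, take $M$ from (i), and pick $x\in S$. We claim that $x$ is adjacent to another cluster $T$ of its own community with $|e_T|\le\eta$. Otherwise all these clusters have fewer than $M$ vertices, and each contains a vertex of absolute displacement above $\eta$. By (DBC3) their number tends to infinity. Any $\lfloor B/\eta^2\rfloor+1$ of them, together with $x$, form a connected set of bounded size with $\sum e_w^2>B$. This is a contradiction. By (DBC1), the cluster $T$ satisfies $\sqrt{\Delta(S,T)}\le\sqrt{|S|}\,(|e_S|+\eta+o(1))$. Since $\eta$ was arbitrary, (ii) follows.
\end{proof}

Part (ii) is an upper bound on the cost of the next merge. It forces both sides of a wrong merge between small clusters to be displaced, and it produces the constraint in \eqref{eq:Lambda}.

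\subsection{Merging theorem}

\begin{theorem}[Ward merging under DBC]\label{thm:ward}
Assume DBC.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda>1$, then $\{V_+,V_-\}$ is a level of the hierarchy for all large $n$.
\item Let $u,v\in(0,1)$ satisfy $I(u)+I(v)=1$ and $u+v+\sqrt2\min(u,v)>2$. Suppose there are edges $xy$ with $z_x\ne z_y$, $e_x\to u$ and $e_y\to v$. Then for all large $n$, no level equals $\{V_+,V_-\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the claim fails for infinitely many $n$. The communities are connected, so for these $n$ there is a first merge between pure clusters $S,T$ of opposite communities, and $\{S,T\}\ne\{V_+,V_-\}$. Write $k=|S|\le l=|T|$. Pass to a subsequence on which $e_S\to\alpha$, $e_T\to\alpha'$, and each of $k,l$ is constant or tends to infinity. By (DBC1),
\begin{equation}\label{eq:cross}
\sqrt{\Delta(S,T)}=\sqrt{\frac{kl}{k+l}}\;\big(|2-\alpha-\alpha'|+o(1)\big).
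\end{equation}
Since $I(1)\ge\Lambda>1$, condition (DBC2) gives $\max_x|e_x|\le1-c$. There are three cases.

Suppose $k\to\infty$. Then $\alpha=\alpha'=0$ by Lemma~\ref{lem:cheap}(i), so $\Delta(S,T)\ge(2-o(1))k$. The set $S$ is not a whole community, because $l\ge k$ would then force $T$ to be the other one. So $S$ is adjacent to a cluster $S'$ in its own community, and
\[
\Delta(S,S')\le k\big(|e_S|+|e_{S'}|+o(1)\big)^2\le(1+o(1))k.
\]
This contradicts the greedy choice.

Suppose $k$ is constant and $l\to\infty$. Then $\alpha'=0$. Comparing \eqref{eq:cross} with Lemma~\ref{lem:cheap}(ii) gives $|2-\alpha|\le|\alpha|$. This is impossible because $|\alpha|<1$.

Suppose $k$ and $l$ are constant. Put $u=\sqrt k\,|\alpha|$ and $v=\sqrt l\,|\alpha'|$. Apply Lemma~\ref{lem:cheap}(ii) to both $S$ and $T$. Since $kl/(k+l)\ge1/2$, we obtain
\[
\frac{2-u-v}{\sqrt2}\le\sqrt{\frac{kl}{k+l}}\;|2-\alpha-\alpha'|\le\min(u,v).
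\]
So $(u,v)$ is feasible in \eqref{eq:Lambda}. The set $S\cup T$ is connected, so (DBC2) and \eqref{eq:subadd} give $I(u)+I(v)\le1$. This contradicts $\Lambda>1$.

(b) Suppose $\{V_+,V_-\}$ is a level for infinitely many $n$. All earlier clusters are then pure. Consider the first merge that involves $x$ or $y$. By symmetry and passing to a subsequence, we may assume that it joins $\{x\}$ to a cluster $S$ of the same community, and that $|S|$ is constant or tends to infinity. At that time the pair $\{x\},\{y\}$ is available, and
\[
\Delta(\{x\},\{y\})\to\tfrac12(2-u-v)^2<\min(u,v)^2\le u^2 .
\]
If $|S|\to\infty$, then $e_S\to0$ and $\Delta(\{x\},S)\to u^2$, which contradicts the greedy choice. If $|S|$ is constant, apply (DBC2) to $S\cup\{x,y\}$. The vertices $x$ and $y$ use the whole budget, so again $e_S\to0$. Hence $\Delta(\{x\},S)\ge u^2/2-o(1)$. But Lemma~\ref{lem:cheap}(ii) provides a merge of cost $o(1)$, which is again a contradiction.
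\end{proof}

The theorem reduces a process of $n-1$ dependent merges to a question about single vertices and single edges. Larger clusters give no cheaper error because of \eqref{eq:subadd}.

\section{Long walks}\label{sec:long}

We now verify DBC in the block model. We then check that modularity selects the correct level.

\subsection{The displacement budget}

There are $n^{1+o(1)}$ connected sets of each fixed size, and a displacement $u\in[0,1]$ has probability about $n^{-I(u)}$. This is why the budget equals one.

\begin{lemma}[The budget holds and is attained]\label{lem:budget}
Fix $k$ and $\eta>0$. Whp every connected set $S$ with $|S|\le k$ has $\sum_{x\in S}I(|e_x|)\le1+\eta$. If $u,v\in(0,1)$ and $I(u)+I(v)<1$, then whp there is an edge $xy$ with $z_x\ne z_y$, $e_x=u+o(1)$ and $e_y=v+o(1)$.
\end{lemma}

\begin{proof}
Let $X\sim\mathrm{Bin}(m,p)$ and $Y\sim\mathrm{Bin}(m',q)$ be independent, with $m,m'=n/2-O(n/L^2)$. Uniformly over $1\le N=i+j\le Cd$,
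\[
\Prob(X=i,Y=j)=(1+o(1))\,\exp(-d)\frac{d^N}{N!}\binom Ni\pi_0^i(1-\pi_0)^j
=n^{o(1)}\exp(-d)\frac{\big(d\exp(-\KL(i/N))\big)^N}{N!}.
\]
Use $y^N/N!\le\exp(y)$ and Lemma~\ref{lem:rate} to get
\begin{equation}\label{eq:point}
\Prob(X=i,Y=j)\le n^{-I(2|\pi_0-i/N|/\lambda)+o(1)} .
\end{equation}
For $u\in(0,1)$, take $\pi=\pi_0-\lambda u/2$, $N=\lfloor d\exp(-\KL(\pi))\rfloor$ and $i=\lfloor\pi N\rfloor$. By Stirling's formula, the probability is then $n^{-I(u)+o(1)}$. Call this $(i,j)$ the pattern of $u$.

For the first claim, fix a set $S$ of size $s\le k$ and a spanning tree on it. For each $x\in S$, count its neighbors outside $S$ in each community. These pairs of counts are independent of each other and of the tree edges. On (F1) they take $n^{o(1)}$ possible values, and they determine each $e_x$ up to $O(k/d)$. By \eqref{eq:point}, the probability that (F1) holds and some connected set of size $s$ violates the claim is at most $n^ss^sp^{s-1}n^{-1-\eta+o(1)}=o(1)$.

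For the second claim, fix sets $U_\pm\subseteq V_\pm$ of size $\lfloor n/L^2\rfloor$, and let $U=U_+\cup U_-$. Expose the edges between $U$ and its complement. By independence, whp $n^{1-I(u)+o(1)}$ vertices of $U_+$ have the pattern of $u$, and $n^{1-I(v)+o(1)}$ vertices of $U_-$ have the pattern of $v$. The number of edges between these two groups is binomial with mean $n^{1-I(u)-I(v)+o(1)}$, so it is positive whp. Finally, Chernoff's bound shows that $G[U]$ has maximum degree $o(L)$ whp. So edges inside $U$ change the displacements by $o(1)$.
\end{proof}

\subsection{The diffusion embedding}

After slightly more than $t_*$ steps, only one nonconstant eigenvector contributes to the distances. We identify its entries by the leave-one-out method of \cite{AFWZ,DLS}.

\begin{lemma}[Collapse to a line]\label{lem:line}
Fix $\eps>0$ and let $t\ge(1+\eps)t_*$. Whp a rescaled isometric copy $\Phi$ of $\varphi$ satisfies $\max_x\|\Phi(x)-z_x(1-e_x)\xi\|=o(1)$ for some unit vector $\xi$.
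\end{lemma}

\begin{proof}
\emph{Step 1. The spectrum.}
Call a symmetric nonnegative matrix $W'$ \emph{regular} if its row sums lie in $[cd,Cd]$ and $E=W'-\overline W$ has norm at most $C\sqrt d$, for suitable fixed constants. Define $D'$ and $P'$ from $W'$ as before. The matrix $P'$ is self-adjoint for the inner product weighted by $D'$, whose norm is comparable to $\sqrt d\,\|\cdot\|_2$. It is similar to $D'^{-1/2}W'D'^{-1/2}$, which is within $O(d^{-1/2})$ of a matrix of rank two. So all but at most two eigenvalues are $O(d^{-1/2})$. One eigenvalue is $1$. Moreover,
\[
\big((W'-\lambda D')z\big)_x=(Ez)_x-\lambda z_x(E\one)_x,\qquad\text{so}\qquad\|(P'-\lambda)z\|_2\le C\sqrt{n/d}.
\]
Hence $P'$ has a simple eigenvalue $\lambda+O(d^{-1/2})$, at distance at least $c$ from the rest of the spectrum. The projection $\psi'$ of $z$ onto its eigenspace satisfies
\begin{equation}\label{eq:l2}
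\|\psi'-z\|_2\le C\sqrt{n/d}.
\end{equation}

\emph{Step 2. Leaving out one vertex.}
Let $W^x$ be $W$ with row and column $x$ replaced by those of $\overline W$. On (F1) and (F2), the matrix $W$ and all the $W^x$ are regular. Let $\lambda_2$ and $\psi$ be the eigenvalue and the projection for $W$. Let $\psi^x$ be the projection for $W^x$, with $\psi^x=z$ if $W^x$ is not regular. Then $\psi^x$ is independent of the edges at $x$. Put $H=\|\psi\|_\infty$, so that $1/2\le H\le2\sqrt n$.

Coordinate $y\ne x$ of $(W^x-\lambda_2D^x)\psi$ equals $(\overline W_{xy}-W_{xy})(\psi_x-\lambda_2\psi_y)$. Coordinate $x$ is $O(dH)$. Therefore $\|(P^x-\lambda_2)\psi\|_2\le CH$. The spectral gap gives a decomposition
\[
\psi=c_x\psi^x+r^x,\qquad\|r^x\|_2\le CH .
\]
It follows that $|c_x|\,\|\psi^x\|_\infty\le CH$. By \eqref{eq:l2}, also $|c_x-1|\le C(d^{-1/2}+H/\sqrt n)\le C$.

The weights $w_y=|\psi^x_y-z_y|/(1+\|\psi^x\|_\infty)$ lie in $[0,1]$ and sum to at most $Cn/\sqrt d$. Conditionally on them, $\sum_yA_{xy}w_y$ has mean at most $C\sqrt d$. By Chernoff's bound it exceeds $s=d/\sqrt{\log d}$ with probability at most $(C\sqrt d/s)^s=o(1/n)$. So whp $c_x(P(\psi^x-z))_x=o(H)$ for all $x$. By Cauchy--Schwarz, $|(Pr^x)_x|\le\|r^x\|_2/\sqrt{d_x}=o(H)$. Thus, uniformly in $x$,
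\[
\lambda_2\psi_x=(P\psi)_x=c_x(Pz)_x+o(H).
\]
Taking the maximum over $x$ gives $H=O(1)$, and then $c_x=1+o(1)$. By \eqref{eq:disp}, $\psi_x=z_x(1-e_x)+o(1)$ uniformly.

\emph{Step 3. The remaining eigenvectors.}
Let $(\lambda_\ell,\chi_\ell)_{\ell\ge1}$ be eigenpairs of $P$ that are orthonormal for $D$, with $\chi_1$ constant and $\chi_2=\psi/\|\psi\|_D$. By \eqref{eq:gram}, the embedding $\varphi$ is isometric to $x\mapsto(\lambda_\ell^t\chi_\ell(x))_\ell$, as in \cite{PL,CL}. Drop the constant coordinate and multiply by $\|\psi\|_D/\lambda_2^t$. Coordinate $\ell=2$ becomes $\psi_x$. Since $\sum_\ell\chi_\ell(x)^2=1/d_x$, the other coordinates have total squared norm at most
\[
\frac{\|\psi\|_D^2}{d_x}\Big(\frac Cd\Big)^t\le Cn\Big(\frac Cd\Big)^t\le n^{-\eps+o(1)}. \qedhere
\]
\end{proof}

\subsection{Threshold theorem}

If the planted partition is a level, then every other level is either a refinement of it or the partition $\{V\}$. So modularity only has to reject these competitors.

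\begin{lemma}[Choice of level]\label{lem:mod}
If $I(1)>1$, then whp $\{V_+,V_-\}$ has strictly larger modularity than $\{V\}$ and than each of its own proper refinements.
\end{lemma}

\begin{proof}
By (F2), $A(S,T)=\one_S^\top\overline W\one_T+O(\sqrt{d|S||T|})$ for all $S,T$. Hence $\vol(V_\pm)=(1/2+o(1))\vol(V)$. The planted partition has modularity $\lambda/2+o(1)$, while $\{V\}$ has modularity zero.

Put $\Xi(S,T)=A(S,T)-\vol(S)\vol(T)/\vol(V)$. Passing to a refinement lowers the modularity by $\vol(V)^{-1}\sum_S\Xi(S,S')$, where $S$ runs over the parts and $S'$ is the rest of the community of $S$. So it suffices to show that $\Xi(S,T)>0$ whenever $S,T$ partition a community and $1\le|S|\le|T|$.

By Lemma~\ref{lem:budget} and $I(1)>1$, there is $\gamma>0$ such that whp every vertex has at least a fraction $1/2+\gamma$ of its neighbors in its own community. Therefore
\[
A(S,T)\ge(\tfrac12+\gamma)\vol(S)-p|S|^2-C\sqrt d\,|S|.
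\]
Since $\vol(S)\ge cd|S|$, this gives $\Xi(S,T)>0$ when $|S|\le\gamma'n$, for a small constant $\gamma'$. When $|S|>\gamma'n$, we have $\Xi(S,T)=(\lambda d/n)|S||T|+O(n\sqrt d)>0$.
\end{proof}

\begin{theorem}[Recovery threshold for long walks]\label{thm:long}
Fix $a>b>0$ with $\sqrt a-\sqrt b\ge\sqrt2$, fix $\eps>0$, and let $t=t(n)\ge(1+\eps)\log n/\log\log n$. If $\Lambda(a,b)>1$, then whp Walktrap outputs $\{V_+,V_-\}$. If $\Lambda(a,b)<1$, then whp no level of its hierarchy equals $\{V_+,V_-\}$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:budget}, let $k\to\infty$ and $\eta\to0$ sufficiently slowly. Together with Lemma~\ref{lem:line} and (F1), this gives events of probability tending to one such that every sequence of graphs chosen from them satisfies DBC. If $\Lambda>1$, apply Theorem~\ref{thm:ward}(a) and Lemma~\ref{lem:mod}.

Suppose $\Lambda<1$. Since $I(1)\ge1$, both coordinates of a minimizer in \eqref{eq:Lambda} are less than one. Move along the segment from this minimizer to $(1,1)$. At an interior point $(u,v)$ we have $I(u)+I(v)=1$, and the constraint is strict there. Apply the second part of Lemma~\ref{lem:budget} to $(u-\eta,v-\eta)$ and let $\eta\to0$ slowly. Whp this provides the edge required by Theorem~\ref{thm:ward}(b).
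\end{proof}

The information-theoretic threshold is $I(1)=1$. So the ratio $\Lambda/I(1)$ measures what is lost by merging greedily.

\begin{corollary}[Comparison with the information-theoretic threshold]
The ratio $\Lambda/I(1)$ depends only on $b/a$ and lies in $[12-8\sqrt2,\,1]$. It equals one when $b/a$ is small enough, and it tends to $12-8\sqrt2\approx0.686$ as $b/a\to1$. Hence Walktrap with long walks succeeds whp whenever $\sqrt a-\sqrt b>1+1/\sqrt2$, and no smaller constant has this property.
\end{corollary}

\begin{proof}
The function $I/\kappa$ depends only on $\lambda$. Lemma~\ref{lem:rate} gives $I(u)/I(1)\ge\min(u,1)^2$. By the Taylor formula in its proof, the two sides differ by $o(1)$ uniformly as $\lambda\to0$. A feasible pair in \eqref{eq:Lambda} has $u+v\ge2(2-\sqrt2)$, so $u^2+v^2\ge12-8\sqrt2$, with equality at $u=v=2-\sqrt2$. This proves the lower bound and the limit.

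As $\lambda\to1$, we have $I(u)/\kappa\to1$ for each $u>0$. The inner minimum in \eqref{eq:Lambda2} is at least $2I(\sqrt2-1)$, so it eventually exceeds $I(1)$. For the last claim, note that $(12-8\sqrt2)s^2/2=1$ at $s=1+1/\sqrt2$. Sharpness follows by taking $a,b$ large with $\sqrt a-\sqrt b$ fixed.
\end{proof}

For example, at $a=10$ and $b=3$ we have $I(1)>1.02$ and $\Lambda\le2I(2-\sqrt2)<0.79$. The signs of $\psi$ then give the correct partition whp, although no level of the hierarchy does.

\section{Short walks}\label{sec:short}

In this section we fix $\eps\in(0,1)$, assume $1\le t\le(1-\eps)t_*$, and put $\rho=\lceil t_*/10\rceil$. We find an edge between the communities whose endpoints have unusually large degree. Near this edge, the vectors $\varphi(v)$ are almost orthogonal, and the two endpoints have the shortest vectors. Ward's rule then merges the endpoints with each other. The main work is to estimate return probabilities within a factor $1+o(1)$, although the walks are long enough to meet cycles.

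\subsection{Cycles and a quiet edge}

Let $B_j(v,w)$ be the number of nonbacktracking walks of length $j$ from $v$ to $w$ in $G$, without loops. The first lemma will make the contribution of cycles negligible.

\begin{lemma}[Few long connections]\label{lem:nb}
For every constant $C$, whp $\max_{v,w}\sum_{j=\rho}^{2t}B_j(v,w)(C/\sqrt d)^j=o(1)$.
\end{lemma}

\begin{proof}
Let $t_1=\lfloor(1-\eps/2)t_*\rfloor$. Consider the union of all nonbacktracking walks from $v$ to $w$ of length at most $t_1$. If it is nonempty, build it by starting with a shortest path and following the walks one at a time. Whenever a walk takes a new edge, add its steps until it first reaches a vertex that is already present, possibly one just added. Call this piece an ear. An ear has $s\le t_1$ new edges and $s-1$ new vertices.

For fixed $K$, the expected number of paths of length at most $t_1$ with $K$ such ears is at most
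\[
n^{1+o(1)}(np)^{t_1}\big((np)^{t_1}/n\big)^K\le n^{2-K\eps/2+o(1)}.
\]
Choose $K>4/\eps$. Whp every union has fewer than $K$ ears, and hence maximum degree at most $2K+3$. So $B_j(v,w)\le(2K+3)^j=n^{o(1)}$ for all $v,w$ and all $j\le t_1$. For $t_1<j\le2t$, choosing the first $j-t_1$ steps and using (F1) gives $B_j(v,w)\le n^{o(1)}d^{j-t_1}$. Each term of the sum is therefore at most
\[
n^{o(1)}\max\big(d^{-\rho/2},d^{t-t_1}\big)\le n^{-\min(1/20,\,\eps/2)+o(1)}. \qedhere
\]
\end{proof}

We next describe the fluctuations of the degrees in a rooted tree. Put
\[
g(v)=\frac d{d_v},\qquad m(v)=\frac1{d_v}\sum_{w\text{ child of }v}g(w),\qquad\theta=\sqrt{\log d}.
\]
A \emph{descent} is a random path that moves at each step to a child $w$, chosen with probability proportional to $g(w)$. We write $\Ew$ for expectation over descents, with the graph fixed. Typically $g-1$ is of order $d^{-1/2}$ and $m-1$ is of order $d^{-1}$.

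\begin{lemma}[A quiet edge between the communities]\label{lem:quiet}
There is a constant $\delta>0$ such that whp $G$ has an edge $xy$ with the following properties. We have $z_x\ne z_y$ and $d_x=d_y=\lfloor(1+\delta)d\rfloor$, and the ball of radius $2\rho+2$ around $\{x,y\}$ is a tree. Orient this tree away from the edge, and set
\[
\beta(v)=d\,|\log m(v)|+\sqrt d\,|\log g(v)|\,\one_{v\notin\{x,y\}} .
\]
If $v$ is at distance $r$ from $\{x,y\}$ and $r+s\le2\rho$, then the endpoint $U$ of an $s$-step descent from $v$ satisfies
\begin{equation}\label{eq:quiet}
\Ew\exp(\theta\beta(U))\le d^{C(r+1)} .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta$ with $\kappa\delta^2<1/10$. In one trial we pick an untouched $x\in V_+$ and expose its neighbors. We then pick a neighbor $y\in V_-$, if there is one, and expose its neighbors. We stop when both degrees have the required value. Each trial succeeds with probability at least $n^{-\kappa\delta^2+o(1)}$, so whp $n^{1/10}$ trials suffice. We then explore by breadth-first search from the successful edge to depth $2\rho+3$.

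Whp only $n^{1/5+o(1)}$ vertices are touched in total, and no newly exposed edge leads to a touched vertex. Whatever the label of the current vertex, its number of new neighbors is within $n^{-4/5+o(1)}$ of $\mathrm{Poisson}(d)$ in total variation. Since $\kappa>1$, such a Poisson variable lies outside $[cd,Cd]$ with probability at most $1/n$, for suitable constants. So, up to an event of probability $o(1)$, the explored ball is a tree in which all vertices other than $x,y$ have independent offspring numbers with law $\mathrm{Poisson}(d)$ conditioned on $[cd,Cd]$. We work in this tree.

For $v\notin\{x,y\}$, Bernstein's inequality and $d_v\le Cd$ show that $(d_v-d)/\sqrt d$ has bounded sub-Gaussian norm. Since $d_v\ge cd$, so does $\sqrt d\,(g(v)-1)$. The identity
\[
g(v)-1=\frac{d-d_v}{d}+\frac{(d-d_v)^2}{d\,d_v}
\]
gives $\E g(v)=1+O(1/d)$. Every $v$, including $x$ and $y$, has $d_v-2$ children. Hence
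\[
m(v)-1=\frac1{d_v}\sum_{w\text{ child of }v}(g(w)-1)-\frac2{d_v}.
\]
The summands are independent given $d_v$, so $d(m(v)-1)$ has bounded sub-Gaussian norm. Both $g$ and $m$ are bounded below. It follows that $\E\exp(\theta\beta(v))\le2\exp(C\theta^2)\le d^{C'}$.

Now take $s\ge1$. Replacing the last step of the descent by a uniform choice of child changes its probabilities by a bounded factor. The new law depends only on the offspring numbers in generations $0,\dots,s-1$ below $v$. The values of $\beta$ in generation $s$ depend only on later offspring numbers. So for every $s\ge0$, the left side of \eqref{eq:quiet} has mean $O(d^{C'})$. There are at most $2(Cd)^r$ vertices at distance $r$, and at most $d$ values of $s$. Markov's inequality and a union bound give \eqref{eq:quiet}, with a large enough constant.
\end{proof}

\subsection{Return probabilities}

Let $\nu$ be the semicircle law on $[-2,2]$, and define
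\[
R=d^{-t}\int(s+d^{-1/2})^{2t}\,\nu(ds).
\]
The shift $d^{-1/2}$ accounts for the loops. We show that $R$ is the return probability near the quiet edge. The starting point is the classical count of walks on a tree by their depth profiles, as in \cite{McKay}.

\begin{lemma}[Near orthogonality]\label{lem:return}
Fix $M$, and let $xy$ be the edge of Lemma~\ref{lem:quiet}. Whp, uniformly over $v_0$ within distance $M$ of $\{x,y\}$,
\[
P^{2t}(v_0,v_0)\le(1+o(1))R,\qquad\max_{w\ne v_0}P^{2t}(v_0,w)=o(R).
\]
If $v_0\notin\{x,y\}$, then also $P^{2t}(v_0,v_0)\ge(1-o(1))R$ and $d_{v_0}=(1+o(1))d$.
\end{lemma}

\begin{proof}
The claim about $d_{v_0}$ follows from \eqref{eq:quiet} with $s=0$.

\emph{Step 1. Lifting to a tree.}
Lift the walk to the universal cover of $G$ rooted at $v_0$, keeping a loop at each vertex. The lifts of $w$ at depth $j$ correspond to the $B_j(v_0,w)$ nonbacktracking walks. Define $m$, $\beta$ and descents with respect to the new root.

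Up to depth $\rho+2$, the cover is part of the tree of Lemma~\ref{lem:quiet}. The sets of children change only along the path from $v_0$ to $\{x,y\}$. There $m$ changes by $O(1/d)$, so $\beta$ changes by $O(1)$. A descent that leaves this path continues as a descent in the old orientation, from a vertex at distance at most $M+1$ from $\{x,y\}$. Therefore, if a descent starts at depth at most $j$ and ends at depth at most $\rho$, its endpoint satisfies
\begin{equation}\label{eq:quiet2}
\Ew\exp(\theta\beta(U))\le d^{C(j+1)} .
\end{equation}

\emph{Step 2. Profiles.}
The \emph{profile} $\omega$ of a walk records whether each step is outward, inward or a loop. Suppose it has $i$ inward steps and $f$ loops and ends at depth $j$, so that $2i+f+j=2t$. Each inward step is matched with the outward step that it undoes. If the walk ends at a given vertex $v_j$, then its $j$ unmatched steps follow the geodesic $v_0,\dots,v_j$.

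A matched pair of steps between $v$ and a child $w$ has weight $1/(d_vd_w)$. This equals $m(v)/d$ times the probability that a descent from $v$ chooses $w$. A loop at $v$ has weight $g(v)/d$. So the probability of following $\omega$ and ending at $v_j$ is
\begin{equation}\label{eq:profile}
h(\omega)\,d^{-j/2}\prod_{r<j}g(v_r)\cdot\Ew Z,
\qquad h(\omega)=d^{-t-f/2},
\qquad Z=\prod_{\substack{\text{matched outward}\\\text{steps from }v}}m(v)\prod_{\text{loops at }v}g(v).
\end{equation}
Here $\Ew$ makes a fresh descent choice at each matched outward step. Under $\Ew$, the position at any given time is the endpoint of a descent from some $v_r$ with $r\le j$.

The number of nonnegative $\pm1$ paths of length $k$ from $0$ to $j$ is $\int s^k\,\mathsf U_j(s/2)\,\nu(ds)$, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. This follows from its three-term recurrence and orthogonality. Since $|\mathsf U_j|\le j+1$ on $[-1,1]$,
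\begin{equation}\label{eq:cheb}
\sum_{\omega\text{ ending at depth }j}h(\omega)=d^{-t}\int(s+d^{-1/2})^{2t}\,\mathsf U_j(s/2)\,\nu(ds)\le(j+1)R,
\end{equation}
with equality for $j=0$. Counting only profiles without loops gives $R\ge d^{-t}\binom{2t}t/(t+1)\ge4^td^{-t-2}$.

\emph{Step 3. Ordinary profiles.}
Put $f_0=\sqrt d\,(\log d)^{-3/4}$. Call $\omega$ \emph{ordinary} if its depth is always less than $\rho$ and $f\le f_0$. Give each matched outward step the weight $\tau_k=1/d$ and each loop the weight $\tau_k=1/\sqrt d$. Let $U_k$ be the position from which the step is taken, and put $Y=\sum_k\tau_k\beta(U_k)$. Since $g(x),g(y)\le1$, we have $Z\le\exp(Y)$. The total weight is $\tau\le t/d+f_0/\sqrt d=O((\log d)^{-3/4})$. H\"older's inequality and \eqref{eq:quiet2} give
\begin{equation}\label{eq:holder}
\Ew Z\le\Ew\exp(Y)\le\prod_k\big(\Ew\exp(\theta\beta(U_k))\big)^{\tau_k/\theta}\le d^{C(j+1)\tau/\theta}=(1+o(1))^{j+1}.
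\end{equation}

Now let $j=0$ and $v_0\notin\{x,y\}$. We have $\log Z\ge-Y-\delta F$, where $F$ counts the loops taken at $x$ or $y$. A descent from $v_0$ ends in $\{x,y\}$ with probability $O(1/d)$, so $\Ew F=o(1)$. Also $\Ew Y=o(1)$ by \eqref{eq:holder}. Jensen's inequality gives $\Ew Z\ge1-o(1)$.

\emph{Step 4. The other profiles.}
If the depth stays below $\rho$ but $f>f_0$, bound each loop factor by a constant $C\ge1$, and apply \eqref{eq:holder} to the remaining factors. This gives $\Ew Z\le C^f(1+o(1))^{j+1}$. Since $t=o(f_0\sqrt d)$, these profiles satisfy
\[
\sum_\omega C^fh(\omega)\le4^td^{-t}\sum_{f>f_0}\binom{2t}f\Big(\frac C{\sqrt d}\Big)^f\le4^td^{-t}\,2^{1-f_0}=o(R).
\]

If the profile reaches depth $\rho$, use (F1) and (F3) to get $Z\le(1+o(1))^tC^f$. By Hoeffding's maximal inequality, at most $4^t\exp(-\rho^2/4t)$ sign sequences of any given length up to $2t$ reach height $\rho$. Since $\rho^2/4t\ge t_*/400$, these profiles satisfy
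\[
\sum_\omega(1+o(1))^tC^fh(\omega)\le4^td^{-t}\exp\Big(-\frac{t_*}{400}+o(t_*)\Big)\Big(1+\frac C{\sqrt d}\Big)^{2t}=o(R).
\]
In particular, the ordinary profiles that end at depth zero have total weight $\sum h(\omega)=(1-o(1))R$.

\emph{Step 5. Projecting to the graph.}
Combine \eqref{eq:profile} and \eqref{eq:cheb} with Steps 3 and 4. On the cover, the return probability is at most $(1+o(1))R$, and it is at least $(1-o(1))R$ if $v_0\notin\{x,y\}$. The probability of ending at a given vertex of depth $j\ge1$ is at most $(C/\sqrt d)^jR$. Each vertex of $G$ has at most one lift of depth less than $\rho$. By Lemma~\ref{lem:nb}, its deeper lifts contribute $o(R)$ in total. This proves the lemma.
\end{proof}

\subsection{Failure theorem}

It remains to show that no neighbor of the quiet edge is merged before the edge itself.

\begin{theorem}[Short walks fail]\label{thm:short}
Fix $a>b>0$ with $\sqrt a-\sqrt b\ge\sqrt2$, fix $\eps\in(0,1)$, and let $1\le t=t(n)\le(1-\eps)\log n/\log\log n$. Whp Walktrap merges two singletons from opposite communities. In particular, no level of its hierarchy equals $\{V_+,V_-\}$.
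\end{theorem}

\begin{proof}
Take $xy$ and $\delta$ from Lemma~\ref{lem:quiet}. Fix an integer $M>1/\delta$ and put $\sigma=R/d$. Apply Lemma~\ref{lem:return} with radius $M+1$, together with \eqref{eq:gram}. We get
\[
\|\varphi(x)\|^2,\ \|\varphi(y)\|^2\le\frac{1+o(1)}{1+\delta}\,\sigma .
\]
Every other $v$ within distance $M+1$ of $\{x,y\}$ has $\|\varphi(v)\|^2=(1+o(1))\sigma$, and $\langle\varphi(v),\varphi(w)\rangle=o(\sigma)$ for all $w\ne v$. All inner products are nonnegative. Hence
\begin{equation}\label{eq:xy}
\Delta(\{x\},\{y\})\le\tfrac12\big(\|\varphi(x)\|^2+\|\varphi(y)\|^2\big)\le\frac{1+o(1)}{1+\delta}\,\sigma .
\end{equation}
For such a vertex $v$ and any nonempty set $S\not\ni v$, we also get
\begin{equation}\label{eq:vS}
\Delta(\{v\},S)\ge\frac1{|S|+1}\Big(|S|\,\|\varphi(v)\|^2+\frac1{|S|}\sum_{w\in S}\|\varphi(w)\|^2\Big)-o(\sigma).
\end{equation}

Let $\mathcal N$ consist of $x$, $y$ and their neighbors. Consider the first merge that involves a vertex of $\mathcal N$. Just before it, all vertices of $\mathcal N$ are singletons, so the pair $\{x\},\{y\}$ is available. Suppose the merge joins some $v\in\mathcal N\setminus\{x,y\}$ to a cluster $S$.

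If $S$ is $\{x\}$ or $\{y\}$, then \eqref{eq:vS} exceeds the middle expression in \eqref{eq:xy} by at least $c\sigma$. Otherwise $S$ avoids $x$ and $y$. If $|S|\le M$, then all its vertices are within distance $M+1$ of $\{x,y\}$, and \eqref{eq:vS} is at least $(1-o(1))\sigma$. If $|S|>M$, then \eqref{eq:vS} is at least $(M/(M+1)-o(1))\sigma$. Since $M/(M+1)>1/(1+\delta)$, each case contradicts the greedy choice.

So the merge involves $x$ or $y$, and no other vertex of $\mathcal N$. Every cluster adjacent to $x$ or $y$ is a singleton in $\mathcal N$. Therefore the merge joins $\{x\}$ and $\{y\}$.
\end{proof}

Together with Theorem~\ref{thm:long}, this shows that the critical walk length is $(1+o(1))\log n/\log\log n$ whenever $\Lambda>1$.

\section{Discussion}

Walktrap has two separate obstacles to exact recovery. With short walks, degree fluctuations decide some of the merges. With long walks, the embedding contains enough information for optimal recovery, but a greedy merge across one edge can discard it. The first obstacle fixes the walk length and the second fixes the required signal.

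Several questions remain. We have not treated the boundary cases $\Lambda=1$ and $t\sim t_*$. Our negative results concern exact recovery, and shorter walks may still classify most vertices correctly. With three or more communities the displacements are vectors, and it is open whether a cheapest wrong merge still involves at most two displaced vertices.

\end{document}
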